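\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\K}{\mathcal K}
\newcommand{\D}{\mathcal D}
\newcommand{\ii}{\mathrm i}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{The Entropic Conditional Central Limit Theorem\\ with Quantum Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove the entropic conditional central limit theorem for quantum side information.
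Let $W_n$ be the normalized sum of $n$ independent copies of a source with finite second moments, either a random vector or finitely many bosonic modes, and let each copy carry its own quantum memory.
The entropy of $W_n$ given the $n$ memories is nondecreasing in $n$.
If it is finite for one $n$, which is automatic for a bosonic source, it converges to $\frac12\int_0^1\log\det(\kappa\Sigma_s)\,ds$.
Here $\kappa=2\pi e$ for a random vector, $\kappa=e$ for bosonic modes, and the $\Sigma_s$ are conditional covariance matrices of a single copy, indexed by an operator ordering.
For classical side information they coincide, and we recover the finite-entropy criterion of Ye, Yao, Yuan and Wang.
For a random vector under the same assumptions, we also find the limit when the memories must first be measured jointly; it can be strictly larger.
As a consequence, the accessible information of every finite-mode Gaussian ensemble equals its supremum over Gaussian measurements.
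The main ingredient is a central limit theorem for a family of conditional Fisher informations, proved by solving a noncommutative Cauchy equation.
\end{abstract}

\section{Introduction}

The entropic form of the central limit theorem goes back to Linnik \cite{Linnik} and Barron \cite{Barron}.
If $X_1,X_2,\ldots$ are i.i.d.\ with variance $\sigma^2$ and $W_n=n^{-1/2}\sum_{i\le n}X_i$, Barron's theorem states that
\[
h(W_n)\to\tfrac12\log(2\pi e\sigma^2)
\]
as soon as one of these entropies is finite.
Johnson and Barron \cite{JB} obtained the analogous statement for Fisher information.
Artstein, Ball, Barthe and Naor \cite{ABBN} showed that the convergence is monotone; see also \cite{MB}.

Bosonic systems have a parallel theory, in which addition is performed by beam splitters.
The central limit theorem is due to Cushen and Hudson \cite{CH}, the entropy power inequality to K\"onig and Smith \cite{KS}, and the monotonicity of entropy to Beigi and Mehrabi \cite{BM}.

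In the conditional problem, every summand $X_i$ comes with side information $\eta_i$.
Ma, Yao, Yuan and Zhang \cite{Ma} proved, under assumptions that include finite conditional Fisher information, that
\begin{equation}\label{eq:classical}
h(W_n\mid\eta_1,\ldots,\eta_n)\to\tfrac12\log\bigl(2\pi e\,\E\operatorname{Var}(X\mid\eta)\bigr).
\end{equation}
Ye, Yao, Yuan and Wang \cite{Ye} replaced the Fisher-information assumption by the necessary condition that the left side be finite for some $n$.
Ye and Yao \cite{YeYao} then treated conditional Fisher information under log-concavity.
When the side information is a quantum system, conditional entropy power inequalities are known \cite{DT,DH,DP}, and so is a conditional Kac--Bernstein theorem \cite{HZH}.
To our knowledge, the limit that replaces \eqref{eq:classical} has not been identified, even when each $\eta_i$ is one qubit.
The classical proofs work with the law of $W_n$ given the values of the $\eta_i$, and a quantum memory has no values.
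Moreover, the entropy of the $n$ memories typically grows linearly in $n$, while the quantity to be found is a bounded difference of two entropies.

This paper identifies the limit, for both classical and bosonic sources with finite second moments.
Given a quantum memory, the mean square error of an estimate depends on the order in which operators are multiplied.
The conditional covariance therefore splits into a family $(\Sigma_s)_{0<s<1}$.
We prove that, if the conditional entropy is finite for some $n$, it increases to
\[
\frac12\int_0^1\log\det(\kappa\Sigma_s)\,ds ,
\]
where $\kappa=2\pi e$ for a classical source and $\kappa=e$ for a bosonic one.
In dimension one, the conditional variance in \eqref{eq:classical} is thus replaced by the geometric mean of the $\Sigma_s$.
For a classical source under the same assumptions, we also determine the limit when the memories have to be measured first.
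In dimension one it is governed by the maximum of the $\Sigma_s$.
This second theorem also removes the threshold condition from Holevo's result \cite{H21} that Gaussian measurements determine the accessible information of a Gaussian ensemble.

The proofs rest on a central limit theorem for a family of conditional Fisher matrices $J_s$, namely $J_s\downarrow\Sigma_s^{-1}$ for each $s$ once these matrices are finite.
We show that the part of the score of $W_n$ that depends on a single copy has weak limit points that satisfy a noncommutative Cauchy equation.
We then solve this equation by testing it against the commutant of the memory.
As in \cite{Barron,Ye}, de Bruijn's identity converts the result into a statement about entropy.
The idea of writing the Fisher information in the quantum de Bruijn identity as an average of the $J_s$ is taken from \cite{BM}, where it is used for monotonicity without a memory.

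Section \ref{sec:main} contains the statements and an example.
Section \ref{sec:fisher} develops the conditional Fisher information and proves its convergence.
Sections \ref{sec:proof1} and \ref{sec:proof2} prove the two limit theorems, and Appendix \ref{app} proves the de Bruijn identity.

\section{Main results}\label{sec:main}

We first describe the model.
The \emph{memory} is a von Neumann algebra $\M$ with separable predual.
The reader may keep in mind $\M=\mathcal B(\mathcal H)$ for a quantum system and $\M=L^\infty$ for a classical variable.
The \emph{source} has coordinates $R=(R_1,\ldots,R_d)$ and is of one of two types.
\begin{itemize}
\item[(C)] \emph{Classical.} $R=X$ is a random vector in $\R^d$. Given $X=x$, the memory is in a normal state $\rho_x$, measurable in $x$. The joint state is $\omega(f\otimes b)=\E[f(X)\rho_X(b)]$. We put $\kappa=2\pi e$.
\item[(B)] \emph{Bosonic.} $d=2m$ and $R=(Q_1,P_1,\ldots,Q_m,P_m)$ acts on $L^2(\R^m)$, with $[Q_j,P_k]=\ii\delta_{jk}$. We write $[R_j,R_k]=\ii\Delta_{jk}$. The joint state $\omega$ is any normal state on $\mathcal B(L^2(\R^m))\bar\otimes\M$. We put $\kappa=e$.
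\end{itemize}
We always assume that $\omega(|R|^2)=\sum_j\omega(R_j^2)<\infty$.

Take $n$ independent copies and set $W_n=n^{-1/2}\sum_{i\le n}R^{(i)}$.
This is a source of the same type, with memory $\M^{\otimes n}$.
Writing $e_\xi=\exp(\ii\,\xi\cdot R)$ for $\xi\in\R^d$, its joint state $\omega_n$ is determined by
\begin{equation}\label{eq:conv}
\omega_n(e_\xi\otimes b_1\otimes\cdots\otimes b_n)=\prod_{i=1}^n\omega(e_{\xi/\sqrt n}\otimes b_i).
\end{equation}
The conditional entropy of the source given the memory is
\[
H(\omega)=S(\omega_R)-D(\omega\,\Vert\,\omega_R\otimes\omega_\M)\in[-\infty,\infty).
\]
Here $\omega_R$ and $\omega_\M$ are the marginals, and $D$ is the relative entropy.
In case (C), $S$ is the differential entropy, equal to $-\infty$ if there is no density.
In case (B), $S$ is the von Neumann entropy.

For $0<s<1$ define
\[
\langle a,a'\rangle_s=s\,\omega(a^*a')+(1-s)\,\omega(a'a^*),\qquad \|a\|_s^2=\langle a,a\rangle_s .
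\]
The \emph{conditional covariance of order $s$} is the Hermitian matrix $\Sigma_s=\Sigma_s(\omega)$ with
\begin{equation}\label{eq:Sigma}
v^*\Sigma_sv=\inf_{b\in\M}\|v\cdot R-b\|_s^2,\qquad v\in\C^d,
\end{equation}
where $v\cdot R=\sum_jv_jR_j$.
The operator $b$ is not required to be self-adjoint.
The right side is a bounded concave function of $s$, and taking adjoints shows that $\Sigma_{1-s}=\overline{\Sigma_s}$.

\begin{theorem}[Entropic CLT with quantum side information]\label{th:main}
Let $\omega$ be of type {\rm(C)} or {\rm(B)}, with finite second moments. Define
\[
h_n=H(\omega_n),\qquad G=\frac12\int_0^1\log\det(\kappa\Sigma_s)\,ds\in[-\infty,\infty).
\]
Then $h_1\le h_2\le\cdots\le G$. Moreover,
\[
\lim_{n\to\infty}h_n=G>-\infty
\]
if and only if $h_{n_0}>-\infty$ for some $n_0\ge1$. In case {\rm(B)} this condition always holds.
\end{theorem}

In case (C), one can also measure the $n$ memories and condition on the outcome $Y$.
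A measurement with finitely many outcomes is a finite family of positive elements of $\M^{\otimes n}$ with sum $1$, so it may act on all the memories jointly.
Let $\widehat h_n$ be the infimum of the classical conditional entropy $h(W_n\mid Y)$ over these measurements, and let
\[
\mathcal V=\{V\text{ real symmetric}:\ V\ge\Sigma_s\text{ for all }s\in(0,1)\}.
\]

\begin{theorem}[Measured side information]\label{th:meas}
Let $\omega$ be of type {\rm(C)}, with finite second moments, and suppose that $h_{n_0}>-\infty$ for some $n_0$. Then
\[
\lim_{n\to\infty}\widehat h_n=\widehat G:=\inf_{V\in\mathcal V}\frac12\log\det(2\pi eV).
\]
\end{theorem}

The accessible information of an ensemble is the supremum of $I(X;Y)$ over all measurements of the memory.
A Gaussian measurement is a joint measurement of commuting linear combinations of the canonical operators of the memory and of an ancilla in a Gaussian state.

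\begin{corollary}[Gaussian ensembles]\label{cor:gauss}
Let $X\sim\mathcal N(0,\Gamma)$ in $\R^d$, with $\Gamma>0$.
Let $\rho_x$ be the Gaussian state of $m$ modes with mean $Lx$ and covariance matrix $\beta$, where $L$ is any real $2m\times d$ matrix. Then
\[
\Sigma_s=\Bigl(\Gamma^{-1}+L^T\bigl(\beta+\ii(s-\tfrac12)\Delta\bigr)^{-1}L\Bigr)^{-1}.
\]
The accessible information equals $\frac12\log\det\Gamma-\frac12\inf_{V\in\mathcal V}\log\det V$, and it equals the supremum of $I(X;Y)$ over Gaussian measurements.
\end{corollary}

\begin{remark}[Comparison with previous results]
If the memory is a classical variable $\eta$, then $\Sigma_s=\E\Cov(X\mid\eta)$ for every $s$.
Theorem \ref{th:main}, applied to $X-\E[X\mid\eta]$, is then the criterion of \cite{Ye}.
For a bosonic source with covariance $\alpha$ and no memory, $\Sigma_s=\alpha+\ii(s-\frac12)\Delta$.
Passing to symplectic eigenvalues shows that $G$ is then the entropy of the Gaussian state with covariance $\alpha$, in agreement with \cite{BM}.

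The optimality of Gaussian measurements in Corollary \ref{cor:gauss} was proved by Holevo for gauge-invariant ensembles \cite{H20}, and for general ones under a threshold condition \cite{H21}.
One-mode results beyond the threshold, for the dual capacity problem, are due to Holevo and Filippov \cite{HF}.
In case (C), the matrices $\Sigma_s$ are known in Bayesian quantum estimation as lower bounds for the error covariance; see \cite{Personick} for $s=\frac12$ and \cite{ZS} for the family.
\end{remark}

\begin{remark}[The cost of measuring]\label{rem:scalar}
Let $d=1$ and $\M=\mathcal B(\mathcal H)$, and assume that some $h_{n_0}$ is finite.
Regard the $\rho_x$ as density operators, and put $\rho=\E\rho_X$ and $C=\E[X\rho_X]$.
Choose an eigenbasis for the support of $\rho$, with eigenvalues $p_j$.
Minimizing \eqref{eq:Sigma} over each matrix entry of $b$ gives
\begin{equation}\label{eq:explicit}
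\Sigma_s=\E X^2-\sum_{j,k}\frac{|C_{jk}|^2}{sp_j+(1-s)p_k}.
\end{equation}
The sum of the $(j,k)$ and $(k,j)$ terms is smallest at $s=\frac12$, strictly so if $p_j\ne p_k$ and $C_{jk}\neq0$.
Hence $\widehat G=\frac12\log(2\pi e\Sigma_{1/2})$, and
\[
\widehat G-G=\frac12\int_0^1\log\frac{\Sigma_{1/2}}{\Sigma_s}\,ds
\]
vanishes if and only if $\rho$ and $C$ commute.
\end{remark}

\begin{example}[A sign stored in a qubit]
Let $X\sim\mathrm{Unif}(-1,1)$.
The memory is a qubit, prepared in the state $|0\rangle$ if $X>0$ and in $(|0\rangle+|1\rangle)/\sqrt2$ otherwise.
Then $h_1\ge h(X)-\log2=0$, so both theorems apply.
The eigenvalues of $\rho$ are $(1\pm2^{-1/2})/2$.
In its eigenbasis, $C$ has zero diagonal and $|C_{12}|^2=1/32$.
By \eqref{eq:explicit},
\[
\Sigma_s=\frac13-\frac1{4\bigl(2-(2s-1)^2\bigr)} .
\]
Therefore
\[
\lim_{n\to\infty}h_n=\frac12\int_0^1\log\frac{\pi e\,(5-4u^2)}{6\,(2-u^2)}\,du\approx0.544,
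\qquad
\lim_{n\to\infty}\widehat h_n=\frac12\log\frac{5\pi e}{12}\approx0.635 .
\]
For large $n$, the qubits hold about $0.09$ nats of information on $W_n$ that no measurement of them can extract.
\end{example}

\section{Fisher-information identity and convergence}\label{sec:fisher}

This section provides the two tools used later.
The first is a de Bruijn identity for an arbitrary memory.
The second is the convergence of the Fisher matrices that appear in it.

\subsection{Scores and de Bruijn's identity}

Fix $s\in(0,1)$.
Let $\D$ be the $*$-algebra spanned by the elements $e_\xi\otimes b$, with $\xi\in\R^d$ and $b\in\M$.
In case (C), $e_\xi$ is regarded as a function on all of $\R^d$, so the $e_\xi$ are linearly independent in both cases.
Let $\K$ be the Hilbert space obtained from $(\D,\|\cdot\|_s)$ by dividing out null vectors and completing.
The norms $\|\cdot\|_s$ for different $s$ are equivalent, and the adjoint extends continuously to $\K$.

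The space $\K$ contains $R_j=\lim_{\epsilon\to0}\epsilon^{-1}\sin(\epsilon R_j)$.
Let $\overline\M$ be the closure of $\M$ in $\K$, and let $r_j$ be the component of $R_j$ orthogonal to $\overline\M$.
Then $(\Sigma_s)_{jk}=\langle r_j,r_k\rangle_s$.

Define $\partial_j(e_\xi\otimes b)=\ii\xi_j\,e_\xi\otimes b$.
We say that $\omega$ has \emph{finite Fisher information} if the functionals $\omega\circ\partial_j$ are bounded for $\|\cdot\|_s$.
This property does not depend on $s$.
In that case the \emph{scores} $\psi_j\in\K$ and the \emph{Fisher matrix} $J_s=J_s(\omega)$ are defined by
\[
\langle\psi_j,a\rangle_s=\omega(\partial_ja)\quad(a\in\D),\qquad (J_s)_{jk}=\langle\psi_j,\psi_k\rangle_s .
\]
For $v\in\C^d$, put $\psi_v=\sum_jv_j\psi_j$ and $\partial_v=\sum_j\bar v_j\partial_j$. Then
\begin{equation}\label{eq:varJ}
v^*J_sv=\|\psi_v\|_s^2=\sup_{a\in\D}\bigl\{2\re\omega(\partial_va)-\|a\|_s^2\bigr\}.
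\end{equation}
Replacing $a$ by $a^*$ shows that $\tr J_{1-s}=\tr J_s$.
The scores are orthogonal to $\overline\M$, and $\langle\psi_j,R_k\rangle_s=\delta_{jk}\lim_{\epsilon\to0}\omega(\cos\epsilon R_k)=\delta_{jk}$. Thus
\begin{equation}\label{eq:pair}
\langle\psi_v,\,w\cdot r+b\rangle_s=v^*w,\qquad w\in\C^d,\ b\in\overline\M .
\end{equation}
Hence $|v^*w|^2\le(v^*J_sv)(w^*\Sigma_sw)$, which gives the Cram\'er--Rao inequality
\begin{equation}\label{eq:CR}
\Sigma_s>0,\qquad J_s\ge\Sigma_s^{-1}.
\end{equation}

Let $\tau_y\omega$ be the state obtained by translating the source by $y\in\R^d$, so that $\tau_y\omega(e_\xi\otimes b)=e^{\ii\xi\cdot y}\omega(e_\xi\otimes b)$.
Let $\phi_t$ be the density of $\mathcal N(0,tI)$, and define the Gaussian smoothing
\[
\omega^t=\int\phi_t(y)\,\tau_y\omega\,dy .
\]
By \eqref{eq:conv}, $(\omega^t)_n=(\omega_n)^t$, and we write $\omega_n^t$ for this state.
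Smoothing adds $t|v|^2$ to $\|v\cdot R-b\|_s^2$, so
\begin{equation}\label{eq:shift}
\Sigma_s(\omega^t)=\Sigma_s(\omega)+tI .
\end{equation}
Integration by parts gives
\begin{equation}\label{eq:ibp}
\omega^t(\partial_ja)=\int\frac{y_j}{t}\,\phi_t(y)\,\tau_y\omega(a)\,dy .
\end{equation}
Every state $\varphi$ satisfies $|\varphi(a)|^2\le\min\{\varphi(a^*a),\varphi(aa^*)\}$.
By the Cauchy--Schwarz inequality, $\omega^t$ therefore has finite Fisher information, with $\tr J_s(\omega^t)\le d/t$.

\begin{theorem}[De Bruijn's identity]\label{th:db}
The entropy $H(\omega^t)$ is finite for $t>0$, and $H(\omega)$ is finite in case {\rm(B)}. For $0<t_1<t_2$,
\[
H(\omega^{t_2})-H(\omega^{t_1})=\frac12\int_{t_1}^{t_2}\!\int_0^1\tr J_s(\omega^t)\,ds\,dt .
\]
Moreover, $H(\omega^t)\to H(\omega)$ as $t\downarrow0$, and $H(\omega^t)-\frac d2\log(\kappa t)\to0$ as $t\to\infty$.
\end{theorem}

Integral forms of this identity and the behavior as $t\to\infty$ appear in \cite{DT,DH} for memories of finite entropy.
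The average over $s$ appears in \cite{BM} for a trivial memory.
Since we need the explicit form for every memory, we give a proof in Appendix \ref{app}.

\subsection{A noncommutative Cauchy equation}

Let $\K^n$ be the Hilbert space built in the same way from $\D^{\otimes n}$ and $\omega^{\otimes n}$.
For $g\in\K$, let $g^{(i)}\in\K^n$ be the copy of $g$ in the $i$-th factor.
For $A\subset[n]=\{1,\ldots,n\}$, let $\K_A\subset\K^n$ be the closed span of the elements
\begin{equation}\label{eq:gen}
\bigotimes_{i\in A}(e_\xi\otimes b_i),\qquad\xi\in\R^d,\ b_i\in\M,
\end{equation}
with the identity in the remaining factors.
The same $\xi$ is used in every factor, so $\K_A$ consists of the functions of $\sum_{i\in A}R^{(i)}$ and of the memories in $A$.
By \eqref{eq:conv}, $\K_{[n]}$ is the space $\K$ of the state $\omega_n$.
Here, and in the definition of the scores of $\omega_n$, algebraic tensors in $\M^{\otimes n}$ suffice by Kaplansky's density theorem.

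Call $\omega$ \emph{regular} if it is bosonic, or if it is classical and $X$ has a density.
A regular state is a normal state on $\mathcal A\bar\otimes\M$, where $\mathcal A=L^\infty(\R^d)$ in case (C) and $\mathcal A=\mathcal B(L^2(\R^m))$ in case (B).
The next lemma extends the classical fact that a function $g$ is affine if every sum $g(X_1)+\cdots+g(X_k)$ is a function of $X_1+\cdots+X_k$ and $X$ has a density.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $\omega$ be regular, with $\omega_\M$ faithful.
Suppose that $g\in\K$ and that $g^{(1)}+\cdots+g^{(k)}\in\K_{[k]}$ for every $k$.
Then $g-w\cdot R\in\overline\M$ for some $w\in\C^d$.
\end{lemma}

\begin{proof}
Let $\mathcal H_0$ be the $L^2$ space on which $\mathcal A$ acts.
Represent $\M$ on a space $\mathcal H_1$ with infinite multiplicity, so that $\omega$ is given by a unit vector $\Omega\in\mathcal H_0\otimes\mathcal H_1$.
The map $a\mapsto a\Omega$ extends to $\K$, and $\|a\|_s^2=s\|a\Omega\|^2+(1-s)\|a^*\Omega\|^2$.
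Let $\mathcal C=\mathcal B(\mathcal H_0)\bar\otimes\M'$ be the commutant of $1\otimes\M$.
On $\mathcal C$ define the normal functionals
\[
\varphi(c)=\langle\Omega,c\Omega\rangle,\qquad
\delta_g(c)=\langle g^*\Omega,c\Omega\rangle-\langle c^*\Omega,g\Omega\rangle .
\]
For $g\in\D$, $\delta_g(c)$ is the expectation of the commutator $[g,c]$.

Say that $c\in\mathcal C$ has \emph{degree} $y\in\R^d$ if $e_\xi c=e^{\ii\xi\cdot y}c\,e_\xi$ for all $\xi$.
Taking expectations in this relation and differentiating at $\xi=0$, we get
\begin{equation}\label{eq:deltaR}
\delta_{R_j}(c)=y_j\,\varphi(c).
\end{equation}
The translation unitary $U_y$ on $\mathcal H_0$, with $U_y^*RU_y=R+y$, has degree $y$.
Every tensor product of a Weyl operator on $\mathcal H_0$ with an element of $\M'$ has a degree.
Since the Weyl operators act irreducibly, the elements that have a degree span a $\sigma$-weakly dense subspace of $\mathcal C$.

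If the degrees of $c_1,\ldots,c_k$ sum to zero, then $c=c_1\otimes\cdots\otimes c_k$ commutes with all the elements \eqref{eq:gen} for $A=[k]$.
By continuity, $\langle F^*\Omega^{\otimes k},c\,\Omega^{\otimes k}\rangle=\langle c^*\Omega^{\otimes k},F\Omega^{\otimes k}\rangle$ for every $F\in\K_{[k]}$.
For $F=\sum_ig^{(i)}$ this reads
\begin{equation}\label{eq:cauchy}
\sum_{i=1}^k\delta_g(c_i)\prod_{l\ne i}\varphi(c_l)=0 .
\end{equation}
Near $y=0$ we have $\varphi(U_y)\ne0$, and $\ell(y)=\delta_g(U_y)/\varphi(U_y)$ is continuous there.
By \eqref{eq:cauchy} with $k=3$,
\[
\ell(y)+\ell(y')+\ell(-y-y')=0
\]
for small $y,y'$.
So $\ell$ is additive near $0$, and $\ell(y)=w\cdot y$ near $0$ for some $w\in\C^d$.

Now let $c$ have an arbitrary degree $y$.
Apply \eqref{eq:cauchy} with $k$ large, $c_1=c$ and $c_2=\cdots=c_k=U_{-y/(k-1)}$.
Dividing by $\varphi(c_2)^{k-1}$ gives $\delta_g(c)=(w\cdot y)\varphi(c)$.
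Put $f=g-w\cdot R$.
By \eqref{eq:deltaR} and density, $\delta_f=0$ on $\mathcal C$.

The last step is a standard argument of modular theory.
Since $\omega_\M$ is faithful, $\mathcal C\Omega$ is dense.
The identity $\delta_f(c_1^*c_2)=0$ says that
\[
\langle c_1\Omega,\,c_2f\Omega\rangle=\langle c_1f^*\Omega,\,c_2\Omega\rangle,\qquad c_1,c_2\in\mathcal C .
\]
Hence $c\Omega\mapsto cf\Omega$ is a well-defined closable operator.
Its closure $T$ satisfies $T\Omega=f\Omega$ and $T^*\Omega=f^*\Omega$.
It commutes with the unitaries of $\mathcal C$, so it is affiliated with $\M$.
Let $p_N=\mathbf 1_{[0,N]}(|T|)$ and $b_N=Tp_N\in\M$.
As $N\to\infty$, we have $b_N\Omega\to f\Omega$ and $b_N^*\Omega=p_NT^*\Omega\to f^*\Omega$.
Thus $b_N\to f$ in $\K$.
\end{proof}

\subsection{Conditional Fisher-information convergence}

Let $E_i$ act on $\D^{\otimes n}$ by $a\mapsto\omega(a)1$ in the $i$-th factor.
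It is an orthogonal projection for each of the forms $\omega^{\otimes n}(a^*a')$ and $\omega^{\otimes n}(a'a^*)$, and hence on $\K^n$.
The $E_i$ commute, and $E_i\K_A\subset\K_{A\setminus\{i\}}$.
Every $F\in\K^n$ therefore has an orthogonal Hoeffding decomposition
\[
F=\sum_{A\subset[n]}F_A,\qquad F_A=\prod_{i\in A}(1-E_i)\prod_{i\notin A}E_i\,F .
\]
The vectors $r_j^{(i)}$ are orthogonal to $\M^{\otimes n}$, and those with different $i$ are orthogonal to each other.
So $n^{-1/2}\sum_ir_j^{(i)}$ is the component of the $j$-th coordinate of $W_n$ orthogonal to the memories, and
\begin{equation}\label{eq:stable}
\Sigma_s(\omega_n)=\Sigma_s(\omega).
\end{equation}

\begin{proposition}[Conditional Fisher-information convergence]\label{prop:fisher}
Suppose that $\omega_{n_0}$ has finite Fisher information.
Then so does $\omega_n$ for every $n\ge n_0$, and for each $s\in(0,1)$ the matrices $J_s(\omega_n)$ decrease to $\Sigma_s(\omega)^{-1}$.
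\end{proposition}

\begin{proof}
Fix $s$ and $v\in\C^d$.
When it exists, let $F_n\in\K_{[n]}$ be the score $\psi_v$ of $\omega_n$, and put $j_n=\|F_n\|_s^2=v^*J_s(\omega_n)v$.
The score is characterized by
\begin{equation}\label{eq:score}
\langle F_n,a\rangle_s=\ii\sqrt n\,(v^*\xi)\,\omega^{\otimes n}(a)\qquad\text{for }a=\bigotimes_{i\le n}(e_\xi\otimes b_i).
\end{equation}

\emph{Step 1: monotonicity.}
We use the variance-drop argument of \cite{MB,BM}.
Suppose that $F_n$ exists, and let $F^i$ be its copy in $\K_{[n+1]\setminus\{i\}}$.
Since $\langle F^i,a\rangle_s=\langle F^i,E_ia\rangle_s$, the projection of $(n(n+1))^{-1/2}\sum_{i\le n+1}F^i$ onto $\K_{[n+1]}$ satisfies \eqref{eq:score} with $n+1$ in place of $n$.
So $F_{n+1}$ exists and equals this projection.
We have $(F^i)_A=0$ if $A$ is empty or contains $i$, and a nonempty $A$ omits at most $n$ indices. Hence
\[
n(n+1)j_{n+1}\le\sum_{A\neq\emptyset}\Bigl\|\sum_{i\notin A}(F^i)_A\Bigr\|_s^2\le n\sum_{i\le n+1}\|F^i\|_s^2=n(n+1)j_n .
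\]
Let $j_\infty=\lim j_n$.
By \eqref{eq:CR} and \eqref{eq:stable}, $j_\infty\ge v^*\Sigma_s^{-1}v$.
It remains to prove the reverse inequality.

\emph{Step 2: reductions.}
Since $(\omega_{n_0})_k=\omega_{kn_0}$, we may assume that $n_0=1$.
Let $q$ be the support projection of $\omega_\M$.
The map $a\mapsto qaq$ preserves $\omega$, commutes with the $\partial_j$ and does not increase $\|\cdot\|_s$.
The same holds for $q^{\otimes n}$ and $\omega_n$.
By \eqref{eq:Sigma} and \eqref{eq:varJ}, replacing $\M$ by $q\M q$ changes neither $\Sigma_s$ nor $j_n$.
So we may assume that $\omega_\M$ is faithful.

The state $\omega$ is also regular.
Indeed, in case (C) let $\mu$ be the law of $X$.
The functional $f\mapsto\int\partial_jf\,d\mu$ on trigonometric polynomials is bounded in $L^2(\mu)$.
Comparing Fourier transforms, the distributional derivatives of $\mu$ are finite measures, and so $\mu$ has a density.

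\emph{Step 3: the first-order component.}
By \eqref{eq:score}, $F_n$ is invariant under permutations of the copies, and it is the projection of $\sqrt n\,\psi_v^{(1)}$ onto $\K_{[n]}$.
Define $g_n\in\K$ by $(F_n)_{\{i\}}=n^{-1/2}g_n^{(i)}$.
As $\psi_v$ is orthogonal to the constants,
\begin{equation}\label{eq:gn}
j_n=\sqrt n\,\langle\psi_v^{(1)},F_n\rangle_s=\langle\psi_v,g_n\rangle_s,
\qquad
\|g_n\|_s^2=\sum_{i\le n}\|(F_n)_{\{i\}}\|_s^2\le j_n .
\end{equation}
By symmetry, $\|(F_n)_A\|_s^2\le j_1/\binom n{|A|}$. Also $(F_n)_\emptyset=0$. For fixed $k$ we thus have, in the norm of $\K^k$,
\[
\sqrt n\,E_{k+1}\cdots E_nF_n=\sqrt n\sum_{A\subset[k]}(F_n)_A=\sum_{i\le k}g_n^{(i)}+O(n^{-1/2}).
\]
The left side belongs to the closed subspace $\K_{[k]}$.
Hence any weak limit point $g$ of $(g_n)$ satisfies $\sum_{i\le k}g^{(i)}\in\K_{[k]}$ for every $k$.

By Lemma \ref{lem:rigid}, $g=w\cdot r+b$ with $w\in\C^d$ and $b\in\overline\M$.
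From \eqref{eq:gn} and \eqref{eq:pair} we get $j_\infty=v^*w$ and $w^*\Sigma_sw\le\|g\|_s^2\le j_\infty$. Therefore
\[
j_\infty^2=|v^*w|^2\le(v^*\Sigma_s^{-1}v)(w^*\Sigma_sw)\le(v^*\Sigma_s^{-1}v)\,j_\infty ,
\]
which gives $j_\infty\le v^*\Sigma_s^{-1}v$.
\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{sec:proof1}

We first prove the theorem for the smoothed states, and then use the finite-entropy condition to remove the smoothing.

\begin{proof}
For $t>0$ put
\[
G(t)=\frac12\int_0^1\log\det\bigl(\kappa(\Sigma_s+tI)\bigr)\,ds,
\qquad
d_n(t)=\frac12\int_0^1\tr\bigl[J_s(\omega_n^t)-(\Sigma_s+tI)^{-1}\bigr]\,ds .
\]
The state $\omega^t$ has finite Fisher information.
By Proposition \ref{prop:fisher}, \eqref{eq:shift} and the bound $\tr J_s(\omega^t)\le d/t$, we have $d_n(t)\downarrow0$ as $n\to\infty$.

Now $G'(t)=\frac12\int_0^1\tr(\Sigma_s+tI)^{-1}ds$, and $G(t)-\frac d2\log(\kappa t)\to0$ as $t\to\infty$.
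So Theorem \ref{th:db} yields
\[
G(t)-H(\omega_n^t)=\int_t^\infty d_n(u)\,du .
\]
The integral is finite for $n=1$, because the left side is. By dominated convergence,
\begin{equation}\label{eq:smooth}
H(\omega_n^t)\uparrow G(t)\quad\text{as }n\to\infty,\qquad\text{for every }t>0 .
\end{equation}
As $t\downarrow0$, we have $H(\omega_n^t)\to h_n$ by Theorem \ref{th:db}, and $G(t)\downarrow G$ by monotone convergence.
Hence $h_n\le h_{n+1}\le G$.

Suppose that $h_{n_0}>-\infty$, so that $G$ is finite.
Put $\varepsilon(t)=H(\omega_{n_0}^t)-h_{n_0}$, which tends to $0$ as $t\downarrow0$.
For $n\ge n_0$, Theorem \ref{th:db} and the monotonicity of the Fisher matrices give
\begin{equation}\label{eq:unif}
H(\omega_n^t)-h_n=\frac12\int_0^t\!\int_0^1\tr J_s(\omega_n^u)\,ds\,du\le\varepsilon(t).
\end{equation}
With \eqref{eq:smooth}, this shows that $\lim_nh_n\ge G(t)-\varepsilon(t)$.
Letting $t\downarrow0$ proves that $h_n\to G$.

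Conversely, a sequence with a finite limit has a finite term.
In case (B), $h_1$ is finite by Theorem \ref{th:db}.
\end{proof}

\section{Proof of Theorem \ref{th:meas}}\label{sec:proof2}

The lower bound follows from Proposition \ref{prop:fisher} and data processing.
For the upper bound, we find noncommuting estimators of $X$ and then measure their normalized sums approximately.
The first step is a Bayesian relative of the duality between Holevo's bound and logarithmic-derivative bounds \cite{Yam}.
The second is the ancilla construction used to attain Holevo's bound; see \cite{GG}.

We may assume that $\E X=0$.
For a tuple $b=(b_1,\ldots,b_d)$ of self-adjoint elements of $\M$, define the positive semidefinite matrix
\[
\Xi(b)_{jk}=\omega\bigl((X_j-b_j)(X_k-b_k)\bigr).
\]

\begin{lemma}\label{lem:minimax}
For every $V\in\mathcal V$ and $\epsilon>0$, there is such a tuple $b$ with $\Xi(b)<V+\epsilon I$.
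\end{lemma}

\begin{proof}
Let $\mathcal E$ be the set of Hermitian matrices that dominate some $\Xi(b)$.
It is convex, since $v^*\Xi(b)v$ is convex in $b$.
It suffices to show that $V$ lies in the closure of $\mathcal E$.
If it does not, there is a Hermitian matrix $T$ with
\begin{equation}\label{eq:sep}
\tr(TV)<\inf_{\Xi\in\mathcal E}\tr(T\,\Xi).
\end{equation}
As $\mathcal E$ is stable under adding positive matrices, $T\ge0$.
Adding a small multiple of $I$ to $T$ preserves \eqref{eq:sep}, so we may take $T>0$.

Write $T=T_1^{1/2}(I+\ii T_2)T_1^{1/2}$, where $T_1=\re T>0$ and $T_2$ is real antisymmetric of norm less than $1$.
The normal form of $T_2$ gives a basis $u_1,\ldots,u_d$ of $\R^d$ and numbers $s_l\in(0,1)$ such that
\[
T=\sum_l\bigl(s_l\,v_lv_l^*+(1-s_l)\,\bar v_l\bar v_l^*\bigr),\qquad v_l=u_{2l-1}+\ii u_{2l}.
\]
If $d$ is odd, the last term has $v_l=u_d$ and $s_l=\frac12$. It follows that
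\[
\tr\bigl(T\,\Xi(b)\bigr)=\sum_l\|v_l\cdot X-v_l\cdot b\|_{s_l}^2 .
\]
The self-adjoint elements $u_j\cdot b$ can be prescribed freely.
So the $v_l\cdot b$ range independently over $\M$, except that the last one is self-adjoint when $d$ is odd.
That exception costs nothing, because taking real parts does not increase $\|\cdot\|_{1/2}$.
Since $V$ is real and belongs to $\mathcal V$,
\[
\inf_b\tr\bigl(T\,\Xi(b)\bigr)=\sum_lv_l^*\Sigma_{s_l}v_l\le\sum_lv_l^*Vv_l=\tr(TV),
\]
contradicting \eqref{eq:sep}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:meas}]
\emph{Lower bound.}
Let $n\ge n_0$, and let $(\Pi_y)$ be a measurement with outcome $Y$.
Let $\nu$ be the state of the source $W_n$ with the classical memory $Y$, so that $H(\nu)=h(W_n\mid Y)$.
The matrix $J_s(\nu^t)$ does not depend on $s$, and we denote it by $J(\nu^t)$.
It is real, being the average of the usual Fisher matrices of the smoothed conditional densities.

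The map $\Lambda(f)=\sum_yf(y)\Pi_y$ is unital and completely positive.
So $\Lambda(f)^*\Lambda(f)$ and $\Lambda(f)\Lambda(f)^*$ are both at most $\Lambda(|f|^2)$.
Since $\nu^t=\omega_n^t\circ(\mathrm{id}\otimes\Lambda)$, formula \eqref{eq:varJ} gives
\begin{equation}\label{eq:dpi}
J(\nu^t)\le J_s(\omega_n^t)\qquad\text{for all }s\in(0,1),\ t>0 .
\end{equation}
By Theorem \ref{th:db} and \eqref{eq:unif}, it follows that $H(\nu)\ge H(\nu^t)-\varepsilon(t)$.

A random vector $U$ with finite variance and finite Fisher matrix $J(U)$ satisfies the matrix form of Stam's inequality \cite{Stam,DCT},
\[
h(U)\ge\tfrac12\log\det\bigl(2\pi e\,J(U)^{-1}\bigr).
\]
We apply it conditionally on $Y$ and use the concavity of $\log\det$.
With $V_n=J(\nu^t)^{-1}$, we obtain
\[
h(W_n\mid Y)\ge\tfrac12\log\det(2\pi eV_n)-\varepsilon(t).
\]
By \eqref{eq:dpi}, and by \eqref{eq:CR} applied to $\nu^t$,
\[
J_s(\omega_n^t)^{-1}\le V_n\le\Cov(X)+tI .
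\]

Fix $t$, and for each $n$ choose a measurement within $1/n$ of the infimum.
The matrices $V_n$ are real and bounded.
By Proposition \ref{prop:fisher}, each of their limit points dominates $\Sigma_s+tI$ for every $s$, and so belongs to $\mathcal V$.
Hence $\liminf_n\widehat h_n\ge\widehat G-\varepsilon(t)$. Now let $t\downarrow0$.

\emph{Upper bound.}
Fix $V\in\mathcal V$ and $\epsilon>0$, and take $b$ from Lemma \ref{lem:minimax}.
Centering the $b_j$ can only decrease $\Xi(b)$, so we may assume that $\omega(b_j)=0$.
Define a real antisymmetric matrix $\Theta$ by $\omega([b_j,b_k])=\ii\Theta_{jk}$.
Then $\Xi(b)=\re\Xi(b)+\frac\ii2\Theta$, and the real matrix
\[
N=V+\epsilon I-\re\Xi(b)
\]
satisfies $N\pm\frac\ii2\Theta>0$.

Introduce an ancilla $L^2(\R^d)$ with position $Q$ and momentum $P$, and put $\widetilde Q=Q+\frac12\Theta P$.
Then $[\widetilde Q_j,\widetilde Q_k]=-\ii\Theta_{jk}$ and $[\widetilde Q_j,P_k]=\ii\delta_{jk}$.
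For large $\lambda$, the matrix $\operatorname{diag}(N,\lambda I)$ satisfies the uncertainty relation for $(\widetilde Q,P)$.
So the ancilla has a centered Gaussian state $\sigma$ in which $\widetilde Q$ has covariance $N$.

Let $B=n^{-1/2}\sum_{i\le n}b^{(i)}$.
Prepare the ancilla in $\sigma$, apply the unitary $\exp(-\ii P\cdot B)$, and measure $Q$.
This is a measurement of the memories, with an outcome $Y_n\in\R^d$.
Since $e^{\ii\xi\cdot Q}Pe^{-\ii\xi\cdot Q}=P-\xi$,
\[
\E\,e^{\ii\zeta\cdot W_n+\ii\xi\cdot Y_n}=\sigma\bigl(f_n(P)\,e^{\ii\xi\cdot Q}\bigr),
\qquad
f_n(p)=\omega\Bigl(e^{\ii\zeta\cdot X/\sqrt n}\,e^{\ii p\cdot b/\sqrt n}\,e^{\ii(\xi-p)\cdot b/\sqrt n}\Bigr)^n .
\]
We have $|f_n|\le1$, and a second-order expansion gives
\[
f_n(p)\to\exp\Bigl(-\tfrac12\omega\bigl((\zeta\cdot X+\xi\cdot b)^2\bigr)+\tfrac\ii2\,\xi^T\Theta p\Bigr).
\]
Also $e^{\frac\ii2\xi^T\Theta P}e^{\ii\xi\cdot Q}=e^{\ii\xi\cdot\widetilde Q}$, because $\xi^T\Theta\xi=0$. Therefore
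\[
\E\,e^{\ii\zeta\cdot W_n+\ii\xi\cdot Y_n}\to\exp\Bigl(-\tfrac12\omega\bigl((\zeta\cdot X+\xi\cdot b)^2\bigr)-\tfrac12\xi^TN\xi\Bigr).
\]
Thus $(W_n,Y_n)$ converges in law to a centered Gaussian pair $(W,Y)$.
The vector $Y$ has a density, and $W-Y$ has covariance $\re\Xi(b)+N=V+\epsilon I$.

Let $\pi:\R^d\to\R^d$ take finitely many values and be continuous almost everywhere.
Since Gaussians maximize entropy,
\[
\widehat h_n\le h\bigl(W_n-\pi(Y_n)\bigr)\le\tfrac12\log\det\Bigl(2\pi e\,\E\bigl[(W_n-\pi(Y_n))(W_n-\pi(Y_n))^T\bigr]\Bigr).
\]
The variables $|W_n|^2$ are uniformly integrable, so the expectation converges to the same expression for $(W,Y)$.
We can choose the quantizer so that $\E|\pi(Y)-Y|^2$ is arbitrarily small.
Hence $\limsup_n\widehat h_n\le\frac12\log\det(2\pi e(V+\epsilon I))$.
Let $\epsilon\downarrow0$ and take the infimum over $V$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gauss}]
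Let $R'$ be the canonical operators of the memory, and put $e'_\xi=\exp(\ii\,\xi\cdot R')$.
The state $\omega$ is a centered Gaussian state of $(X,R')$.
For every linear form $a$ in $(X,R')$, Wick's formula gives
\[
\langle a,e'_\xi\rangle_s=\ii\,\langle a,\xi\cdot R'\rangle_s\,\omega(e'_\xi).
\]
So the projection of $v\cdot X$ onto $\overline\M$ is its projection onto the span of the $R'_j$.
The Gram matrix of $R'$ is $L\Gamma L^T+\beta_s$, where $\beta_s=\beta+\ii(s-\frac12)\Delta>0$. Hence
\[
\Sigma_s=\Gamma-\Gamma L^T(L\Gamma L^T+\beta_s)^{-1}L\Gamma=(\Gamma^{-1}+L^T\beta_s^{-1}L)^{-1}.
\]

Take an orthogonal $n\times n$ matrix with first row $n^{-1/2}(1,\ldots,1)$.
Applying it both to the copies of $X$ and to the copies of $R'$ preserves $\omega^{\otimes n}$, and on the memories it is implemented by a unitary.
Up to this unitary, $\omega_n=\omega\otimes\omega_\M^{\otimes(n-1)}$.
The last $n-1$ factors are an independent ancilla, so $\widehat h_n=\widehat h_1$.
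Also $h_1\ge h(X)-S(\omega_\M)>-\infty$, and Theorem \ref{th:meas} gives $\widehat h_1=\widehat G$.
Mutual information is a supremum over finite quantizations of the outcome.
So the accessible information is $h(X)-\widehat G$, which is the stated value.

Finally, since linear forms attain the infimum in \eqref{eq:Sigma}, the proof of Lemma \ref{lem:minimax} applies with the $b_j$ ranging over real linear forms in $R'$.
Define $\Theta$, $N$, $\widetilde Q$ and $\sigma$ as above.
Now $[b_j,b_k]=\ii\Theta_{jk}$ exactly, so the observables $Y_j=b_j+\widetilde Q_j$ commute.
Their joint measurement is Gaussian, and $X-Y$ has covariance $V+\epsilon I$. Therefore
\[
I(X;Y)\ge\tfrac12\log\det\Gamma-\tfrac12\log\det(V+\epsilon I)
\]
for this measurement. Since $V\in\mathcal V$ and $\epsilon>0$ were arbitrary, the last claim follows.
\end{proof}

\appendix
\section{Proof of Theorem \ref{th:db}}\label{app}

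We use the following properties of the relative entropy of normal states \cite[Chapter 5]{OP}.
It is weakly lower semicontinuous, and it decreases under channels.
For a state $\varphi$ on a tensor product, it satisfies the chain rule
\[
D(\varphi\Vert\gamma\otimes\varphi_2)=D(\varphi\Vert\varphi_1\otimes\varphi_2)+D(\varphi_1\Vert\gamma).
\]
When the second factor is classical, this is Donald's identity for a mixture $\bar\varphi=\E\varphi_Z$:
\begin{equation}\label{eq:donald}
\E D(\varphi_Z\Vert\gamma)=\E D(\varphi_Z\Vert\bar\varphi)+D(\bar\varphi\Vert\gamma).
\end{equation}
We also use Kosaki's formula \cite{Kosaki} for normal states $\varphi,\varphi'$ on a von Neumann algebra $\mathcal N$:
\[
D(\varphi\Vert\varphi')=\int_0^\infty\Bigl(\frac1{1+r}-\inf_{x\in\mathcal N}\bigl\{\varphi((1-x)^*(1-x))+r^{-1}\varphi'(xx^*)\bigr\}\Bigr)\frac{dr}r .
\]
The substitutions $r=s/(1-s)$ and $x=s+s(1-s)a$ turn it into
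\begin{equation}\label{eq:kosaki}
D(\varphi\Vert\varphi')=\int_0^1(1-s)\,\chi_s(\varphi-\varphi';\varphi,\varphi')\,ds,
\end{equation}
where
\[
\chi_s(\theta;\varphi,\varphi')=\sup_{a\in\mathcal N}\bigl\{2\re\theta(a)-s\varphi(a^*a)-(1-s)\varphi'(aa^*)\bigr\}.
\]
As a function of $\theta$, $\sqrt{\chi_s}$ is a dual norm, possibly infinite.
The next lemma is proved like Sakai's linear Radon--Nikodym theorem \cite{Sakai}.

\begin{lemma}\label{lem:sakai}
Let $\theta$ be a normal functional with $|\theta(a)|^2\le K^2\varphi(|a|)\,\varphi'(|a^*|)$ for all $a\in\mathcal N$.
Then the supremum defining $\chi_s(\theta;\varphi,\varphi')$ is attained at an element of norm at most $c=K/(2\sqrt{s(1-s)})$.
\end{lemma}

\begin{proof}
Put $\theta_b(a)=s\varphi(b^*a)+(1-s)\varphi'(ab^*)$.
The set $\{\theta_b:\|b\|\le c\}$ is convex and weakly compact in the predual.
If it did not contain $\theta$, some $a\in\mathcal N$ would satisfy $\re\theta(a)>\re\theta_b(a)$ whenever $\|b\|\le c$.
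But if $a=u|a|$ is the polar decomposition and $b=cu$, then
\[
\theta_b(a)=c\bigl(s\varphi(|a|)+(1-s)\varphi'(|a^*|)\bigr)\ge K\sqrt{\varphi(|a|)\,\varphi'(|a^*|)}\ge|\theta(a)| .
\]
So $\theta=\theta_b$ for some $\|b\|\le c$. Completing the square shows that the supremum is attained at $b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:db}]
Let $Z\sim\mathcal N(0,I)$ be independent of everything else.
In Step 1, $c$ denotes a constant depending only on the second moments of the source.

\emph{Step 1: finiteness and large $t$.}
In case (C), put $X_t=X+\sqrt tZ$.
The memory is obtained from $X$ by a channel, so
\[
\tfrac d2\log(2\pi et)=h(X_t)-I(X_t;X)\le H(\omega^t)\le h(X_t)\le\tfrac d2\log\bigl(2\pi e(t+c)\bigr).
\]
In case (B), $S(\omega_R)$ is finite because the energy is finite.
Enlarging the memory to a purifying system shows that $D(\omega\Vert\omega_R\otimes\omega_\M)\le2S(\omega_R)$.
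So $H(\omega)$ is finite, and so is $H(\omega^t)$.

For $t>1$, bosonic smoothing can be performed as follows: make a heterodyne measurement with outcome $Y$, and prepare the coherent state centered at $Y+\sqrt{t-1}\,Z$.
Hence the mutual information in $\omega^t$ is at most
\[
I(Y+\sqrt{t-1}\,Z;Y)\le\tfrac d2\log\bigl(1+c/(t-1)\bigr)\to0 .
\]
By concavity and the maximum entropy property of thermal states, $S((\omega^t)_R)$ lies between the entropies of the thermal states with $t-1$ and $t+c$ photons per mode.
Both equal $\frac d2\log(et)+o(1)$.

\emph{Step 2: small $t$.}
Let $\omega$ be regular, and let $\gamma$ be the state of the source with density $\exp(-c_0-|R|^2/2)$, where $c_0$ is the normalizing constant.
By the chain rule,
\begin{equation}\label{eq:ref}
H(\omega)=c_0+\tfrac12\omega(|R|^2)-D(\omega\Vert\gamma\otimes\omega_\M).
\end{equation}
Translations change neither $H$ nor $\omega_\M$.
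So if $H(\omega)$ is finite, \eqref{eq:ref} and \eqref{eq:donald} give
\begin{equation}\label{eq:intdb}
H(\omega^\epsilon)-H(\omega)=\E\,D(\tau_{\sqrt\epsilon Z}\,\omega\,\Vert\,\omega^\epsilon)\ge0 .
\end{equation}
Thus $H(\omega^t)\ge H(\omega)$, whether or not $H(\omega)$ is finite.
On the other hand, \eqref{eq:ref} and lower semicontinuity give $\limsup_{t\downarrow0}H(\omega^t)\le H(\omega)$.
If $\omega$ is not regular, then $H(\omega^t)\le h(X_t)\to-\infty=H(\omega)$, by lower semicontinuity of the classical relative entropy.

\emph{Step 3: the derivative.}
Replacing $\omega$ by $\omega^{t_1/2}$, we may assume that $\omega$ is regular.
Let $\mathcal N=\mathcal A\bar\otimes\M$.
For $f\in L^1(\R^d)$, put $\Phi f=\int f(y)\,\tau_y\omega\,dy$.
For probability densities $p,q$ and a real function $f$, abbreviate
\[
\chi_s[f,p,q]=\chi_s(\Phi f;\Phi p,\Phi q).
\]
This quantity has two properties.

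First, since $|\tau_y\omega(a)|^2$ is at most $\tau_y\omega(a^*a)$ and at most $\tau_y\omega(aa^*)$, maximizing pointwise in $y$ gives
\begin{equation}\label{eq:major}
\chi_s[f,p,q]\le\int\frac{f^2}{sp+(1-s)q}\,dy .
\end{equation}

Second, every state satisfies $|\varphi(a)|^2\le\varphi(|a|)\varphi(|a^*|)$.
If $|f|\le K\sqrt{pq}$, the Cauchy--Schwarz inequality then shows that Lemma \ref{lem:sakai} applies.
So the supremum may be restricted to a ball of $\mathcal N$ whose radius depends only on $K$ and $s$.
Hence $\chi_s[f,p,q]$ is $L^1$-continuous on the set of triples with $|f|\le K\sqrt{pq}$.

Fix $t>0$, $s\in(0,1)$ and $z\in\R^d$, and put
\[
p_\epsilon=\phi_t(\cdot-\sqrt\epsilon\,z),\qquad q_\epsilon=\phi_{t+\epsilon},\qquad
f_\epsilon=\frac{p_\epsilon-q_\epsilon}{\sqrt\epsilon},\qquad f_0(y)=\frac{z\cdot y}t\,\phi_t(y).
\]
Then $f_\epsilon\to f_0$ locally uniformly.
By the mean value theorem, $f_\epsilon^2/q_\epsilon\le Ce^{-|y|^2/(4t)}$ for all small $\epsilon\ge0$.
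Split $f_\epsilon$ into its restrictions to a large ball of $\R^d$ and to the complement.
The second property applies to the first piece.
By \eqref{eq:major}, $\chi_s$ of the other piece is small, uniformly in $\epsilon$.
The triangle inequality for $\sqrt{\chi_s}$ now gives
\begin{equation}\label{eq:pointwise}
\chi_s[f_\epsilon,p_\epsilon,q_\epsilon]\to\chi_s[f_0,\phi_t,\phi_t]=z^TJ_s(\omega^t)z .
\end{equation}
The equality follows from \eqref{eq:ibp}, \eqref{eq:varJ} and Kaplansky's density theorem.

By \eqref{eq:intdb} applied to $\omega^t$, and by \eqref{eq:kosaki}, we have, with $z=Z$,
\[
\frac{H(\omega^{t+\epsilon})-H(\omega^t)}\epsilon=\E\int_0^1(1-s)\,\chi_s[f_\epsilon,p_\epsilon,q_\epsilon]\,ds .
\]
The majorant in \eqref{eq:major} converges pointwise to $|Z|^2/t$.
By the commutative case of \eqref{eq:kosaki}, applying $\E\int_0^1(1-s)(\cdot)\,ds$ to the majorant gives
\[
\epsilon^{-1}\,\E D(p_\epsilon\Vert q_\epsilon)=\frac d{2\epsilon}\log\Bigl(1+\frac\epsilon t\Bigr)\ \longrightarrow\ \frac d{2t}=\E\int_0^1(1-s)\frac{|Z|^2}t\,ds .
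\]
In particular, the difference quotients lie in $[0,d/(2t)]$, so $t\mapsto H(\omega^t)$ is locally Lipschitz on $(0,\infty)$.
By \eqref{eq:pointwise} and the generalized dominated convergence theorem, its right derivative is
\[
\int_0^1(1-s)\tr J_s(\omega^t)\,ds=\frac12\int_0^1\tr J_s(\omega^t)\,ds ,
\]
where we used $\tr J_{1-s}=\tr J_s$. Integrating in $t$ completes the proof.
\end{proof}

\end{document}
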